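# Does Importance Weighting Survive Depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chatterji, Haque and Hashimoto showed that a polynomially-tailed loss lets importance weights correct label shift in interpolating linear classifiers. With loss tail $1/z$ and imbalance ratio $\tau$, the weight $\tau^3$ suffices. *Does such a guarantee hold for deep networks?* We show that it can fail by a factor exponential in the depth.

We study the optimal classifiers among fully connected leaky ReLU networks with depth $L$ and slope $\kappa>1/3$, on two high-dimensional Gaussian clusters with positively correlated means. For loss tail $z^{-\alpha}$ and large $\tau$, the test error tends to zero when the weight lies in an explicit constant-factor window around
$$\tau^{\alpha+2}\kappa^{-\alpha(L-1)},$$
and tends to $1/2$ outside it. The effect of any fixed weight on the decision threshold decays as $O(1/L)$, although undersampling succeeds at every depth. Class-dependent temperatures face the same obstruction. The constant $1/3$ cannot be lowered: for smaller slopes, including ReLU, polynomial weights suffice at large depth, and we find their exponent.

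## 1 Introduction

When a class is rarer in training than at test time, the textbook response is to upweight its examples. This has no effect on the limiting direction of a linear classifier trained on separable data with an exponentially-tailed loss [1, 2]. Wang et al. [3] identified the tail as the cause and proposed losses that decay as $z^{-\alpha}$. They proved that, for $\alpha=1$, cubing the unbiased weight gives small test error in a setting where the maximum margin classifier fails. Their theorems concern linear models, while their intended application is to deep networks. We ask how far the theorems can be extended in that direction.

There is a simple reason for doubt. Since $wz^{-\alpha}=(w^{-1/\alpha}z)^{-\alpha}$, a weight is a request for larger margins on the minority class. A linear classifier can meet this request only by moving its boundary. A network has another option. With $\sigma(u)=\max(u,\kappa u)$, the function
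$$x\mapsto-\underbrace{\sigma\circ\cdots\circ\sigma}_{L-1}(-v\cdot x)$$
makes the same predictions as $v\cdot x$, yet its ratio of negative to positive margins is larger by $\kappa^{-(L-1)}$. The question is which option the norm of the parameters favors.

Our main result answers this for networks of every depth and every width at least two. When $\kappa>1/3$, the hidden layers absorb the weight, and a severe imbalance is corrected only after all of them have contributed their full factor $1/\kappa$. For example, with $\alpha=1$, $\kappa=1/2$ and fifty layers, the required weight is of order $2^{49}\tau^3$.

We then show that this obstruction disappears for $\kappa<1/3$. We also show that the other half of the separation in [3] is specific to shallow models. On the Gaussian clusters of that paper, a deep *unweighted* maximum margin network with $\kappa>1/3$ attains the rate proved there for the reweighted classifier. Finally, we extend the lower bound from global optimizers to gradient flow with a sign-consistent initialization.

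## 2 Related Work

The closest work is [3] and its refinements. Lai and Muthukumar [4] related reweighted polynomially-tailed losses to cost-sensitive interpolation, and in [5] gave matching bounds on the group errors of cost-sensitive interpolators. Mor and Carmon [6] analyzed corrections for class imbalance in a Gaussian mixture. These error bounds are for linear classifiers. For $\alpha=1$ the linear classifier is a weighted form of distance weighted discrimination [7], and our asymptotic regime is that of Hall, Marron and Neeman [8].

Kini et al. [9] and Lu et al. [10] impose unequal margins through class-dependent temperatures. Lu et al. proved that homogeneous networks then approach KKT points of a cost-sensitive margin problem, and gave a generalization upper bound for two layers. Behnia et al. [11] computed the resulting training geometry with unconstrained features. Our lower bound shows that a deep network can attain the requested margins and still predict at chance.

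Our proofs draw on several earlier ideas. Súkeník, Mondelli and Lampert [12] solved the balanced binary deep unconstrained features model for ReLU and squared loss. The reduction to one input per class, and the two orthogonal channels that appear when $\kappa=0$, go back to that work. Frei et al. [13] found a two-neuron structure in two-layer leaky ReLU networks on nearly orthogonal data. Testing optimality by adding a small neuron is standard [14], and our dynamical version of this test follows the idea of Chizat and Bach [15]. To our knowledge, the dependence of the required weight on depth has not been determined before.

## 3 Setting

**Data.** Given $y\in\{+,-\}$, let $x\sim\mathsf N(\mu_y,I_d)$, where
$$\|\mu_+\|=\|\mu_-\|=\|\mu\|,\qquad \mu_+\cdot\mu_-=\rho\|\mu\|^2 .$$
The training set has $n_+$ positive and $n_-$ negative examples, drawn independently. Put $n=n_++n_-$ and $\tau=n_+/n_-\ge1$. The test distribution is balanced.

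Except in Theorem 4, we take $0<\rho<1$ and let $d\to\infty$ with $\sqrt d\ll\|\mu\|^2\ll d$, holding everything else fixed. This scaling satisfies the conditions on $d$ and $\|\mu\|$ in [3]. That paper takes $\rho=0$, to which we return in Theorem 4.

**Classifiers.** For $0\le\kappa<1$, let
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),$$
with arbitrary hidden widths of at least two. Write $\gamma_i=y_if_\theta(x_i)$. Set $w_i=1$ on positive examples and $w_i=w>0$ on negative ones. For $\alpha>0$ we study the solutions of
$$\min_{\|\theta\|=1}\ \sum_{i=1}^n w_i\gamma_i^{-\alpha}\quad\text{subject to }\gamma_i>0\text{ for all }i.\tag{1}$$
For $L=1$, this is the limit of gradient descent identified in [3]. For any $L$, it gives the directions that minimize a decreasing loss equal to $z^{-\alpha}$ on $[1,\infty)$ over any sufficiently large ball.

By $\alpha=\infty$ we mean the tempered problem of maximizing $\min_i\gamma_i/r_i$, where $r_i=1$ on positive examples and $r_i=r$ on negative ones. The case $r=1$ is the maximum margin network. We measure the strength of the correction by
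$$H=\frac1\alpha\log\frac w\tau-\frac12\log\tau\quad(\alpha<\infty),\qquad H=\log\frac r{\sqrt\tau}\quad(\alpha=\infty).$$

Training *succeeds* if the test error tends to $0$, and *fails* if it tends to $1/2$. Both limits are in probability, uniformly over solutions.

**Notation.** Norms are Euclidean or Frobenius unless marked otherwise. Inequalities between vectors or matrices are entrywise. Constants $c,C>0$ in the theorems depend only on $\kappa$. By homogeneity and the AM–GM inequality, we may replace $\|\theta\|=1$ with $\|W_l\|\le1$ for every $l$, and we do so.

## 4 Theoretical Results

### 4.1 The Limiting Classifier

Let $X=d^{-1/2}[x_1,\dots,x_n]$ and $K=X^\top X$, so that $K\to I$ in probability. The rows of an optimal $W_1$ lie in the span of the data. In the orthonormal basis $Q=XK^{-1/2}$, a solution is therefore a network on $\mathbb R^n$ trained on the inputs $K^{1/2}e_i$. A *limiting network* is any limit of such solutions as $K\to I$.

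**Proposition 1.** *A limiting network depends on its input $v\in\mathbb R^n$ only through*
$$\xi_\pm=n_\pm^{-1/2}\sum_{i:\,y_i=\pm}v_i .$$
*It has a threshold $R\in(0,\infty)$ such that, for $\xi_\pm>0$, its output has the sign of $\xi_+/\xi_--R$. Training succeeds if every limiting network satisfies*
$$\rho\sqrt\tau<R<\sqrt\tau/\rho,\tag{2}$$
*and fails if no limiting network has $R$ in the closure of this interval.*

The proof is in Appendix A. The task of the weight is thus to move $R$ to about $\sqrt\tau$.

### 4.2 Generalization Analysis

#### 4.2.1 The Required Weight Is Exponential in the Depth

**Theorem 2.** *For every $\kappa\in(1/3,1)$ there is a constant $C$ such that the following holds whenever $\rho^2\tau>C$. Let $L\ge2$, $0<\alpha<\infty$ and*
$$w_\star=\tau^{\alpha+2}\kappa^{-\alpha(L-1)}.$$
*Training succeeds if $\rho^{\alpha+2}<w/w_\star<\rho^{-(\alpha+2)}$, and fails if $w/w_\star$ is outside the closure of this interval. For $\alpha=\infty$, the same holds with the condition $\rho<r\kappa^{L-1}/\tau<1/\rho$.*

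This theorem is proved in Appendix B. Each neuron of a limiting network favors one class, passing it with slope $1$ and the other class with slope $\kappa$. If the first layer contains both kinds of neuron, we bound $R$ by a constant independent of the depth. A larger threshold forces almost all of the weighted loss onto the minority class. This in turn forces every neuron of every layer to favor that class, which produces the factor $\kappa^{-(L-1)}$.

In particular, no fixed power of the unbiased weight works at all depths. A weight $w\le\tau^k$ can succeed only if
$$\alpha\le\frac{k\log\tau}{(L-1)\log(1/\kappa)}.$$
Conversely, $\alpha=1/(L-1)$ gives $w_\star=\tau^{\alpha+2}/\kappa$. To keep the weights moderate, the tail must become heavier as the network becomes deeper.

#### 4.2.2 The Effect of a Fixed Weight

**Theorem 3.** *Fix $\alpha\in(0,\infty]$ and $H$. The following hold uniformly over widths and limiting networks.*

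1. *If $\kappa>1/3$ and $L\ge C(1+|H|)$, then $|\log R|\le C|H|/L$.*
2. *If $0<\kappa<1/3$, then $\log R\to H$ as $L\to\infty$.*
3. *If $\kappa=0$ or $L=1$, then $\log R=H/(1+2/(\alpha L))$.*
4. *If $H=0$, then $R=1$ for all $\kappa$ and $L$.*

The proof is in Appendix C. Part 4 shows that undersampling, which gives $\tau=w=1$, always succeeds. So the failure in Theorem 2 is caused by neither a lack of minority data nor a lack of capacity.

Solving $R=\sqrt\tau$ gives the following successful weights.

| Classifier | Weight |
|---|---|
| Linear | $\tau^{\alpha+2}$ |
| ReLU, depth $L$ | $\tau^{\alpha+1+1/L}$ |
| $0<\kappa<1/3$, large depth | $\tau^{\alpha+1}$ |
| $\kappa>1/3$, depth $L$, large $\tau$ | $\tau^{\alpha+2}\kappa^{-\alpha(L-1)}$ |

The first row recovers the cubic rule of [3] at $\alpha=1$, so correlating the means does not harm their linear classifier.

The constant $1/3$ comes from a recursion across layers. Let $t$ measure the response of a neuron to the class it does not favor. When $t$ is small, the preceding layer contributes about $2\kappa t$ to it, and the backward pass contributes about $\kappa t$. The response persists through the network when $3\kappa>1$. The early layers then settle the prediction, and the later ones only rescale it.

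#### 4.2.3 An Upper Bound for the Maximum Margin Network

For $\rho=0$, Wang et al. bound the error of their reweighted classifier by $\exp(-\Omega(n_-\|\mu\|^4/d))$. They also show that the linear maximum margin classifier has error at least $1/8$ once $\tau$ exceeds a constant multiple of $n_-\|\mu\|^4/d$. Logarithmic depth removes this separation.

**Theorem 4.** *Let $\kappa\in(1/3,1)$, $\rho=0$ and $\|\mu\|^2=\nu\sqrt d$ for a fixed $\nu>0$. If $L\ge C(1+|H|)$, then as $d\to\infty$ every solution satisfies*
$$\mathsf{TestError}\le\exp\left(-c\,n_-\|\mu\|^4/d\right)+o_{\mathbb P}(1).$$
*In particular, this holds for the unweighted maximum margin network when $L\ge C(1+\log\tau)$.*

This is also proved in Appendix C.

### 4.3 Gradient Flow

Call an initialization *sign-consistent* if $W_1=0$ and the neurons can be given signs $\epsilon_j$ such that $\epsilon_j\epsilon_kW_l(j,k)>0$ for all $l\ge2$. We require the output to have sign $+$ and each hidden layer to contain both signs.

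**Proposition 5.** *Let $0<\kappa<1$, $L\ge2$ and $\alpha<\infty$. Let $\ell$ be convex and strictly decreasing, with locally Lipschitz derivative and $\ell(z)=z^{-\alpha}$ for $z\ge1$. Run gradient flow on $\sum_iw_i\ell(y_if_\theta(x_i/\sqrt d))$ from a fixed sign-consistent initialization, with any choices of $\sigma'(0)\in[\kappa,1]$.*

*With probability tending to one, the flow converges in direction. Proposition 1, the failure statement of Theorem 2, and Theorems 3 and 4 hold with these directions in place of the solutions of (1).*

The proof is in Appendix D.

## 5 Conclusion

A polynomial tail lets importance weights control the training margins, but the architecture decides whether those margins move the decision boundary. For leaky ReLU networks with slope above $1/3$, the linear guarantee loses exactly the factor $\kappa^{-\alpha(L-1)}$. For ReLU and the small slopes common in practice, it survives with a smaller exponent.

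Our results take $d\to\infty$ first and do not quantify the dimension needed. We leave open the slope $\kappa=1/3$, networks with biases, and gradient flow from a standard random initialization.

## Appendix A: Proof of Proposition 1

We first study networks $F$ on $\mathbb R^2$ with two orthonormal inputs $e_+,e_-$. Their margins are $A_a=aF(e_a)$ for $a\in\{+,-\}$.

Such a network is *efficient* if its layer norms are at most one, its margins are positive, and no network of the same depth with layer norms at most one, of any widths, has both margins larger. By rescaling the columns of $W_1$, it is then impossible to improve one margin, or to reduce one layer norm, at no other cost.

A network is *polarized* if its hidden neurons can be given types $\epsilon_j\in\{+,-\}$ such that
$$V_l(j,k):=\epsilon_j\epsilon_kW_l(j,k)\ge0.$$
Here input $e_a$ has type $a$ and the output has type $+$. Let $D^l_a$ be diagonal, with entry $1$ at neurons of type $a$ and $\kappa$ at the others. On input $e_a$, multiply the output of neuron $j$ by $a\epsilon_j$. The resulting signed features are nonnegative and satisfy
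$$z_a^0=e_a,\qquad z_a^l=D_a^lV_lz_a^{l-1},\qquad A_a=V_Lz_a^{L-1}.\tag{3}$$

Given $\pi_\pm>0$ with sum one, define
$$\delta_a^L=\pi_a/A_a,\qquad\delta_a^l=D_a^lV_{l+1}^\top\delta_a^{l+1}.$$
Then $\delta_a^l\cdot V_lz_a^{l-1}=\pi_a$ for every $l$. A polarized network with positive margins is *stationary* if, for some such $\pi$,
$$V_l=\sum_a\delta_a^l(z_a^{l-1})^\top\qquad(1\le l\le L),\tag{4}$$
$$\big\|\delta_\epsilon^{l+1}(z_\epsilon^{l-1})^\top+\kappa\,\delta_{-\epsilon}^{l+1}(z_{-\epsilon}^{l-1})^\top\big\|_{\rm op}\le1\qquad(1\le l<L,\ \epsilon=\pm).\tag{5}$$
Equation (4) implies that $\|V_l\|=1$ and that column $a$ of $V_1$ has squared norm $\pi_a$.

Our first goal is to show that efficient networks are stationary.

**Lemma A.1.** *Let $u_\pm\ne0$ satisfy $u_+\cdot u_-\ge0$, and let $U$ be a matrix.*

*(i) If $z_\pm\ge0$ and $\mathrm{Gram}(z_+,z_-)\ge\mathrm{Gram}(u_+,u_-)$, there is $v\ge0$ with $\|v\|\le\|U\|$ and $v\cdot z_a\ge\|Uu_a\|$ for both $a$.*

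*(ii) If $Uu_+\cdot Uu_-\le0$, then $\sum_a\|Uu_a\|^2/\|u_a\|^2\le\|U\|^2$. The inequality is strict if both $u_+\cdot u_-$ and $Uu_+\cdot Uu_-$ are nonzero.*

**Proof.** Choose unit vectors $o_a$ with $o_a\cdot Uu_a=\|Uu_a\|$. For $\lambda\ge0$, Cauchy–Schwarz gives
$$\sum_a\lambda_a\|Uu_a\|\le\|U\|\Big(\sum_a\lambda_a^2\|u_a\|^2+2\lambda_+\lambda_-(o_+\cdot o_-)(u_+\cdot u_-)\Big)^{1/2}.$$
In (i), the right side is at most $\|U\|\,\|\sum_a\lambda_az_a\|$. This is the maximum of $\sum_a\lambda_av\cdot z_a$ over the allowed $v$, so the minimax theorem gives the claim. For (ii), take $\lambda_a=\|Uu_a\|/\|u_a\|^2$. ∎

If a neuron is negative on both inputs, multiply its incoming weights by $-\kappa$ and its outgoing weights by $-1$. This preserves both margins and reduces a layer norm. Such neurons can therefore always be eliminated, and efficient networks have none.

Let $h_\pm$ be the unsigned features of $e_\pm$ at some layer. Let $\beta\ge0$ minimize $\|h_+-\beta h_-\|$, and put
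$$u_+=h_+-\beta h_-,\qquad u_-=-h_-,\qquad\Gamma(h)=\mathrm{Gram}(u_+,u_-).$$
Then $u_+\cdot u_-=\max(0,-h_+\cdot h_-)$. If the margins are positive, homogeneity implies $u_\pm\neq0$.

**Lemma A.2.** *Take a network with positive margins and no neuron negative on both inputs. Let $h_\pm$ be its features after layer $l\ge0$, and let $z_\pm\ge0$ have Gram matrix at least $\Gamma(h)$. There are polarized layers $V_{l+1},\dots,V_L$, of hidden width two and with $\|V_k\|\le\|W_k\|$, that map $z_\pm$ to margins at least $A_\pm$.*

**Proof.** We show that the hypothesis on the Gram matrices can be carried through one hidden layer $W$. Write $p=Wh_+$ and $q=Wh_-$, with positive and negative parts $p^\pm,q^\pm$.

*Case 1: $\beta=0$ or $p\cdot q\le0$.* There is a matrix $U$ with $Uu_+=p$, $Uu_-=-q$ and $\|U\|\le\|W\|$. If $\beta=0$, take $U=W$. Otherwise, use $u_+\perp u_-$ and $\|p\|\le\|p-\beta q\|=\|Wu_+\|$.

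Partition the rows into three sets: $S_+$, where $p_j\ge0\ge q_j$; $S_0$, where $p_j,q_j>0$; and the remainder $S_-$, where $q_j\ge0\ge p_j$. Replace the rows of $U$ in $S_0$ with the two rows
$$\|p_{S_0}\|\,u_+^\top/\|u_+\|^2,\qquad\|q_{S_0}\|\,u_-^\top/\|u_-\|^2,$$
and add these to $S_+$ and $S_-$ respectively. By Lemma A.1(ii), the norm does not increase.

Apply Lemma A.1(i) to each block. This gives one neuron of each type, with new signed features
$$z'_+\ge(\|p^+\|,\ \kappa\|p^-\|),\qquad z'_-\ge(\kappa\|q^-\|,\ \|q^+\|).$$
Their norms are at least $\|\sigma(p)\|$ and $\|\sigma(q)\|$. Their inner product is nonnegative and at least $-\sigma(p)\cdot\sigma(q)$, as required.

*Case 2: $\beta>0$ and $p\cdot q>0$.* Since $p^-\cdot q^-=0$, we have $\sigma(p)\cdot\sigma(q)\ge p\cdot q>0$. The new $\Gamma$ is therefore diagonal. Its entries are at most $\|Wu_\pm\|^2$, because
$$\|\sigma(p)-\beta\sigma(q)\|\le\|p-\beta q\|,\qquad\|\sigma(q)\|\le\|q\|.$$
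Use the rows $(\|Wu_a\|/\|u_a\|)\,z_a^\top/\|z_a\|$, of types $a=\pm$. They give $\|z'_a\|\ge\|Wu_a\|$, and their total norm is at most $\|W\|$ since $u_+\perp u_-$.

At the output, $W_Lu_+=A_++\beta A_-$ and $W_Lu_-=A_-$. Lemma A.1(i) finishes the proof. ∎

Taking $l=0$ shows that efficiency only needs to be checked against networks of width two.

**Lemma A.3.** *Every efficient network is stationary.*

**Proof.** *Step 1.* Suppose that each hidden neuron has weakly opposite signs on the two inputs. Assign types accordingly. Then (3) holds with nonnegative features, although $V_l$ may have negative entries. Replacing each $V_l$ with its positive part cannot decrease any feature. Efficiency therefore forces $V_l\ge0$.

Let $\pi_a$ be the squared column norms of $V_1$. For another polarized network $V'$ with positive margins $A'_a$ and squared first-layer column norms $\pi_a'$, set
$$J(V')=\prod_{l\ge2}\|V'_l\|^2\,\sum_a\pi'_a(A_a/A'_a)^2 .$$
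Then $J(V')\ge1=J(V)$. Otherwise, rescaling $V'$ would reproduce the margins $A_\pm$ with a smaller first layer.

At $V$, we have $\frac12\nabla J=V-\sum_a\pi_a\nabla\log A_a$, where $A_a$ is the polynomial in (3). Minimality on the nonnegative orthant makes this gradient nonnegative, and zero wherever $V>0$. Where $V=0$ it is also nonpositive, so it vanishes everywhere. This is (4).

Let $S$ be the nonnegative matrix in (5), with nonnegative unit top right and left singular vectors $u,v$. Add a neuron of type $\epsilon$ to layer $l$, with incoming weights $\sqrt\eta\,u$ and outgoing weights $\sqrt\eta\,v$. Then $\log J=2\eta(1-\|S\|_{\rm op})+O(\eta^2)$, which proves (5).

*Step 2.* It remains to exclude neurons that are positive on both inputs. Let $l$ be the first layer containing any, and let $S_0$ be the set of them. The inputs $h_\pm$ to this layer satisfy $h_+\cdot h_-\le0$.

With $p,q$ as before, replace these neurons with the two rows $\|p_{S_0}\|h_+^\top/\|h_+\|^2$ and $\|q_{S_0}\|h_-^\top/\|h_-\|^2$. The layer norm does not increase, and the Gram matrix of the new signed features is at least $\Gamma(\sigma(p),\sigma(q))$. Complete the network using Lemma A.2.

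The result is efficient and is covered by Step 1. No norm can have been saved, so Lemma A.1(ii) gives $h_+\perp h_-$. Thus one new neuron is positive on $e_+$ and zero on $e_-$.

If $\kappa>0$, this is impossible. The vectors $\delta^l_+$ and $\delta^l_-$ have the same support, so by (4) every nonzero row responds to both inputs.

If $\kappa=0$, then $\sigma(p)\cdot\sigma(q)>0$. The matrix $\Gamma(\sigma(p),\sigma(q))$ is diagonal, with first entry strictly below $\|\sigma(p)\|^2$. Lemma A.2 then applies even after shrinking the new feature $z_+$ slightly. By homogeneity this strictly improves $A_+$, a contradiction. ∎

**Lemma A.4.** *Every stationary network has a threshold $R$. If $\kappa=0$ or $L=1$, then $A_a=\pi_a^{L/2}$ and $R=A_-/A_+$.*

**Proof.** For $\kappa>0$, the function $F$ is continuous, homogeneous, strictly increasing in $\xi_+$ and strictly decreasing in $\xi_-$. Since $F(e_+)>0>F(e_-)$, it has a threshold.

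If $\kappa=0$ or $L=1$, then $z_+^{l-1}\perp z_-^{l-1}$ for every $l$. So (4) gives $V_lz_a^{l-1}=\|z_a^{l-1}\|^2\delta_a^l$. In hidden layers this vector is supported on neurons of type $a$. All hidden preactivations are therefore nonnegative, and $F=A_+\xi_+-A_-\xi_-$ on the positive quadrant. Each layer multiplies the norm of the class $a$ feature by $\|z_a^{l-1}\|\|\delta_a^l\|=\sqrt{\pi_a}$. ∎

**Proof of Proposition 1.** The parameter set is compact. The objective, extended by $+\infty$ when a margin is nonpositive, is jointly continuous in $K$ and $\theta$. For $\alpha=\infty$, use the objective $\max_ir_i/\gamma_i$. A limiting network is thus a solution for $K=I$.

Let $p_i$ be its first-layer columns, and let $G$ be the rest of the network, so that $\gamma_i=y_iG(p_i)$. Optimality forces $p_i/\|p_i\|$ to maximize $y_iG$ on the unit sphere. Optimizing the lengths shows that they are constant within each class, with $\|p_i\|^2\propto w_i\gamma_i^{-\alpha}$. When $\alpha=\infty$, the ratios $\gamma_i/r_i$ are constant instead.

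Choose one column from each class $a$ and multiply it by $\sqrt{n_a}$. The resulting two-input network minimizes
$$A_+^{-\alpha}+e^{\alpha H}A_-^{-\alpha},\tag{6}$$
or maximizes $\min(A_+,e^{-H}A_-)$ if $\alpha=\infty$. It is efficient by Lemma A.2 and stationary by Lemma A.3. The condition on the lengths becomes
$$\log\frac{A_-}{A_+}+\frac1\alpha\log\frac{\pi_-}{\pi_+}=H.\tag{7}$$

In the signed coordinates for class $a$, the function $aG$ is nondecreasing and is linear on the nonnegative orthant. Its maximizer on the sphere is therefore unique, so all columns in a class coincide. The limiting network equals $F(\xi_+,\xi_-)$, and Lemma A.4 supplies $R$.

Given the training set, a test point of class $y$ has $Q^\top x\sim\mathsf N(Q^\top\mu_y,I_n)$. Also,
$$x_i\cdot\mu_y=\mu_{y_i}\cdot\mu_y+O_{\mathbb P}(\|\mu\|).$$
After division by $\|\mu\|^2/\sqrt d\to\infty$, the pair $(\xi_+,\xi_-)$ tends to $(\sqrt{n_+},\rho\sqrt{n_-})$ for $y=+$, and to $(\rho\sqrt{n_+},\sqrt{n_-})$ for $y=-$. Under (2), both points are classified correctly. Outside the closure of (2), both receive the same nonzero sign. Compactness transfers these signs to all solutions with $K$ near $I$ and all nearby test vectors. ∎

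## Appendix B: Proof of Theorem 2

Fix a stationary network with $\kappa>0$. Neurons with zero incoming weights have zero outgoing weights by (4), and we discard them. A hidden layer is *mixed* if it contains both types, and *pure* otherwise.

Let $c_l$ be the cosine between $z^l_+$ and $z^l_-$, and let $\tilde c_l$ be the cosine between $\delta^l_+$ and $\delta^l_-$. Thus $c_0=0$ and $\tilde c_L=1$. For $u,v\in[0,1]$, write
$$u\oplus v=\frac{u+v}{1+uv},\qquad\text{so that}\qquad\max(u,v)\le u\oplus v\le u+v.$$

For a hidden layer $l$, put $\hat z_a=z_a^{l-1}/\|z_a^{l-1}\|$. Let $\omega_\epsilon$ be the total squared norm of its rows of type $\epsilon$, so that $\omega_++\omega_-=1$. Define the relative gain
$$g_l=\log\frac{\|z_-^l\|/\|z_-^{l-1}\|}{\|z_+^l\|/\|z_+^{l-1}\|}.$$
We use the same formula for $l=L$, with $z^L_a=A_a$.

**Lemma B.1.** *Each hidden layer has numbers $t_l,\tilde t_l\in(0,1]$ such that every row $v$ of type $\epsilon$ satisfies $v\cdot\hat z_{-\epsilon}=t_l\,v\cdot\hat z_\epsilon>0$, and*
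$$\frac{\pi_-}{\pi_+}=\frac{\omega_-+\kappa t_l\tilde t_l\,\omega_+}{\omega_++\kappa t_l\tilde t_l\,\omega_-},\qquad e^{2g_l}=\frac{\omega_-+\kappa^2t_l^2\,\omega_+}{\omega_++\kappa^2t_l^2\,\omega_-}.\tag{8}$$
*A pure layer has $c_l=\tilde c_l=1$. A mixed layer satisfies*
$$t_l=c_{l-1}\oplus\kappa\tilde t_l,\qquad\tilde t_l=\tilde c_{l+1}\oplus\kappa t_l,\tag{9}$$
$$\frac{2\kappa t_l}{1+\kappa^2t_l^2}\le c_l\le\frac{\kappa t_l}{\sqrt{\omega_+\omega_-}},\tag{10}$$
*and (10) also holds with $\tilde t_l,\tilde c_l$ in place of $t_l,c_l$.*

**Proof.** Put $m_a=\|z_a^{l-1}\|\delta_a^{l+1}$. Let $G$ and $M$ be the Gram matrices of $\hat z_\pm$ and $m_\pm$. All entries of $M$ are positive. Let $E_\epsilon$ be the $2\times2$ diagonal matrix with entry $1$ at $\epsilon$ and $\kappa$ at $-\epsilon$.

For a neuron of type $\epsilon$ with incoming row $v$ and outgoing column $v'$, put $p_a=v\cdot\hat z_a$ and $\tilde p_a=v'\cdot m_a$. Equation (4) reads
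$$v=\sum_a(E_\epsilon\tilde p)_a\hat z_a,\qquad v'=\sum_a(E_\epsilon p)_am_a .$$
Hence
$$p=GE_\epsilon\tilde p,\qquad\tilde p=ME_\epsilon p,\qquad\|v\|^2=p^\top E_\epsilon\tilde p.\tag{11}$$
So $p$ is the Perron vector of the positive matrix $T_\epsilon=GE_\epsilon ME_\epsilon$, with eigenvalue one. The spectral radius of $T_{-\epsilon}$ is the square of an operator norm in (5), so it is at most one.

The matrices $T_\pm$ have real nonnegative eigenvalues and equal determinants. Also,
$$\operatorname{tr}T_\epsilon-\operatorname{tr}T_{-\epsilon}=(1-\kappa^2)(M_{\epsilon,\epsilon}-M_{-\epsilon,-\epsilon}).$$
At a fixed determinant, the top eigenvalue increases strictly with the trace. The presence of type $\epsilon$ therefore implies $M_{\epsilon,\epsilon}\ge M_{-\epsilon,-\epsilon}$.

It follows that $G$, $M$ and $E_\epsilon$ all preserve the cone $\{x:x_\epsilon\ge x_{-\epsilon}\ge0\}$. By power iteration, $p$ and $\tilde p$ lie in this cone. Define $t_l=p_{-\epsilon}/p_\epsilon$ and $\tilde t_l=\tilde p_{-\epsilon}/\tilde p_\epsilon$.

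By uniqueness of the Perron vector, $(p,\tilde p)/\|v\|$ is the same for all neurons of one type. If both types occur, then $M_{++}=M_{--}$, so the two types differ only by swapping coordinates. In that case (11) gives (9).

A neuron contributes $p_a(E_\epsilon\tilde p)_a$ to $\pi_a=\delta_a^l\cdot V_lz_a^{l-1}$. Its entry in $z_a^l/\|z_a^{l-1}\|$ is $(E_\epsilon p)_a$. Summing over neurons gives (8) and
$$c_l=\frac{\kappa t_l}{\sqrt{(\omega_++\kappa^2t_l^2\omega_-)(\omega_-+\kappa^2t_l^2\omega_+)}}.$$
This equals one in a pure layer and implies (10) in a mixed one. The entries of $\|z_a^{l-1}\|\delta_a^l$ are $(E_\epsilon\tilde p)_a$, so the same computation applies to $\tilde c_l$. ∎

**Lemma B.2.** *If the first layer is pure, then $R^2=\pi_-/\pi_+$. If $\pi_-/\pi_+>\kappa^{-2}$, then all hidden layers are pure of type $-$, and $A_-/A_+=R\kappa^{-(L-1)}$.*

**Proof.** A pure first layer has columns $\sqrt{\pi_a}\,u$ for a common unit vector $u\ge0$. The output then has the sign of $\sqrt{\pi_+}\xi_+-\sqrt{\pi_-}\xi_-$, which proves the first claim.

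For the second, suppose $\tilde c_{l+1}=1$. If layer $l$ were mixed, (9) would give $\tilde t_l=1$ and $t_l\ge\kappa$. Then (8) would give $\pi_-/\pi_+\le\kappa^{-2}$. A pure layer of type $+$ would give $\pi_-/\pi_+\le\kappa$. So the layer is pure of type $-$, and $\tilde c_l=1$.

Backward induction from $\tilde c_L=1$ covers all hidden layers. Thus $D^l_+=\kappa I$ and $D_-^l=I$, and (3) gives the ratio of margins. ∎

The next lemma is the only step of this proof that uses $\kappa>1/3$.

**Lemma B.3.** *If $\kappa>1/3$, there is $t_\star\in(0,\kappa]$, depending only on $\kappa$, such that every mixed layer has $t_l\ge t_\star$.*

**Proof.** Choose $\eta\in(0,1)$ with $\kappa':=\kappa/(1+\eta^2)^2>1/3$. Put $\vartheta=2\kappa'/(1-\kappa')>1$, and choose $N$ with $\vartheta^{2(N-1)}>\kappa^{-4}$. Suppose that a mixed layer has $t_l<t_\star:=\eta\kappa^{N+2}$.

In any mixed layer $k$, equation (9) gives $t_k\ge\kappa\tilde t_k$ and $\tilde t_k\ge\kappa t_k$. If also $\tilde t_k<1$, then $\tilde c_{k+1}<1$, so layer $k+1$ is hidden and mixed. In that case (9) and (10) give
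$$\tilde t_k\ge\kappa\tilde t_{k+1},\qquad t_{k+1}\ge\kappa t_k.$$
By induction, layers $l,\dots,l+N$ are all mixed and have $t_k,\tilde t_k\le\eta$. The same inequalities give
$$\kappa^2\le t_k/\tilde t_{k+1}\le\kappa^{-2}\qquad(l\le k<l+N).\tag{12}$$

For $l<k<l+N$, we have $c_{k-1},\tilde c_{k+1}\le\eta$. So (9) and (10) imply
$$t_k\ge\kappa'(2t_{k-1}+\tilde t_k),\qquad\tilde t_k\ge\kappa'(2\tilde t_{k+1}+t_k).$$
Multiplying and applying Cauchy–Schwarz gives
$$\sqrt{t_k\tilde t_k}\ge\kappa'\Big(2\sqrt{t_{k-1}\tilde t_{k+1}}+\sqrt{t_k\tilde t_k}\Big).$$
Equivalently, $t_k/\tilde t_{k+1}\ge\vartheta^2\,t_{k-1}/\tilde t_k$. Applying this $N-1$ times contradicts (12). ∎

**Proof of Theorem 2.** Take $C=t_\star^{-2}$, and define $R_\star$ by
$$(1+2/\alpha)\log R_\star=H-(L-1)\log(1/\kappa).$$
Thus $R_\star=\sqrt\tau\,(w/w_\star)^{1/(\alpha+2)}$ for finite $\alpha$, and $R_\star=r\kappa^{L-1}/\sqrt\tau$ for $\alpha=\infty$. The window in the theorem is exactly (2) with $R_\star$ in place of $R$.

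*Failure.* Suppose that some limiting network has $R$ in the closure of (2). Then $R>1/t_\star$. If its first layer were mixed, the signed preactivations would be positive multiples of
$$\xi_+-t_1\xi_-\qquad\text{and}\qquad t_1\xi_+-\xi_-.\tag{13}$$
Both are positive when $\xi_+/\xi_->1/t_1$. This would give $R\le1/t_1\le1/t_\star$.

The first layer is therefore pure, and $\pi_-/\pi_+=R^2>\kappa^{-2}$. Lemma B.2 and (7) give $R=R_\star$. If $R_\star$ is outside the closure of (2), no such network exists, and training fails by Proposition 1.

*Success.* Suppose that $R_\star$ satisfies (2), so that $R_\star>1/\kappa$. Choose $\pi^\circ$ with sum one and $\pi^\circ_-/\pi^\circ_+=R_\star^2$. Consider maximizing
$$P=A_+^{\pi_+^\circ}A_-^{\pi_-^\circ}$$
over two-input networks with layer norms at most one and nonnegative margins. A maximizer exists and is efficient. Optimizing its two column lengths gives $\pi=\pi^\circ$. By Lemma B.2, every maximizer has $R=R_\star$ and $A_-/A_+=R_\star\kappa^{-(L-1)}$.

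The weighted AM–GM inequality bounds (6) below by a constant times $P^{-\alpha}$. Equality holds when the second term of (6) is $R_\star^2$ times the first. By the definition of $R_\star$, this is true at the maximizers of $P$. Hence every minimizer of (6) maximizes $P$ and has $R=R_\star$.

For $\alpha=\infty$, argue in the same way using $\min(A_+,e^{-H}A_-)\le e^{-H\pi_-^\circ}P$. Proposition 1 completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

Part 3 of Theorem 3 follows from Lemma A.4 and (7). It also gives part 4 when $\kappa=0$ or $L=1$. From now on, let $\kappa>0$ and $L\ge2$.

Put $\Pi=\pi_--\pi_+$. Exchanging the two classes changes the signs of $\Pi$, $H$ and $\log R$, so we may assume $\Pi\ge0$.

**Lemma C.1.** *We have $g_l\ge0$ for all $l$, and $H\ge c(L-1)\Pi$. If $H=0$ or $L\ge C(1+H)$, then all hidden layers are mixed, and $\Pi$, $g_l$ and $\omega_--\omega_+$ are all at most $CH/L$.*

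**Proof.** In a hidden layer, put $\Delta=\omega_--\omega_+$. Equation (8) becomes
$$\Pi=\Delta\,\frac{1-\kappa t_l\tilde t_l}{1+\kappa t_l\tilde t_l},\qquad\tanh g_l=\Delta\,\frac{1-\kappa^2t_l^2}{1+\kappa^2t_l^2}.$$
Therefore
$$\frac{1-\kappa^2}{1+\kappa^2}\,\Pi\le\tanh g_l\le\Delta\le\frac{1+\kappa}{1-\kappa}\,\Pi.\tag{14}$$

At the output, (4) gives $V_L^\top=b_+\hat z_++b_-\hat z_-$ with $b_\pm>0$. Here $V_L\hat z_a=b_a+c_{L-1}b_{-a}$ and $\pi_a=b_aV_L\hat z_a$. Hence $b_-^2-b_+^2=\Pi\ge0$ and $1\le e^{g_L}\le b_-/b_+$. It follows that $0\le g_L\le\frac12\log(\pi_-/\pi_+)$.

Since $\sum_lg_l=\log(A_-/A_+)$, equations (7) and (14) give $H\ge c(L-1)\Pi$. Under either stated condition, (14) then gives $\Delta\le1/2$ in every hidden layer, together with the claimed bounds. ∎

We next follow a test point through a mixed layer. Multiply each of its features by the type of the corresponding neuron. Suppose that the resulting input to layer $l$ is $\xi_+\hat z_+-\xi_-\hat z_-$ with $\xi_\pm>0$, and put $s_{l-1}=\log(\xi_+/\xi_-)$. For $l=1$, this agrees with our earlier notation.

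**Lemma C.2.** *Let layer $l$ be mixed, and write $s=s_{l-1}\ne0$ and $t=t_l$. If $|s|\ge\log(1/t)$, the network output has the sign of $s$. Otherwise the next input has the same form, with $s_l=s'-g_l$, where*
$$\tanh\frac{s'}2=\frac{(1+t)(1-\kappa t)}{(1-t)(1+\kappa t)}\tanh\frac s2.\tag{15}$$
*In particular, $s'/s\ge1+(1-\kappa)t/2$. If the output layer is reached in this form, the output has the sign of $s_{L-1}-g_L$.*

**Proof.** The signed preactivations are positive multiples of the expressions in (13), with $t$ in place of $t_1$. In the first case they all have the sign of $s$, weakly, and some do so strictly. Polarization carries this sign to the output.

In the second case, all unsigned preactivations are positive, so $\sigma$ acts as the identity. Expand the signed output in the vectors $z^l_+/\|z^{l-1}_+\|$ and $-z^l_-/\|z^{l-1}_-\|$. Its coefficients satisfy
$$\xi'_+-\kappa t\xi'_-=\xi_+-t\xi_-,\qquad\xi'_--\kappa t\xi'_+=\xi_--t\xi_+ .$$
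They are positive. Dividing the difference of these equations by their sum gives (15), with $s'=\log(\xi'_+/\xi'_-)$. Normalizing the two vectors subtracts $g_l$.

The bound on $s'/s$ follows from convexity of $\operatorname{artanh}$ on $[0,1)$. The last claim follows from linearity of the output layer. ∎

**Proof of Theorem 3.** *Part 4.* If $H=0$, all $g_l$ vanish. By Lemma C.2 the sign of $s_0$ is preserved, so $R=1$.

*Part 1.* Put $\bar g=\max_lg_l\le CH/L$ and $c_\star=(1-\kappa)t_\star/2$. If $s_0<0$, the sequence $s_l$ stays negative for as long as it is defined, so the output is negative.

If $s_0>\bar g/c_\star$, Lemmas B.3 and C.2 give $s_l\ge(1+c_\star)s_{l-1}-\bar g\ge s_{l-1}>\bar g$. The output is then positive. Thus $0\le\log R\le\bar g/c_\star$.

*Part 2.* Choose $k>2$ and $\vartheta<1$ with $k\kappa/\vartheta+\kappa<1$. For large $L$, Lemma C.1 gives $(\omega_+\omega_-)^{-1/2}\le k$ in every hidden layer. Setting $t_0=0$, equations (9) and (10) imply
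$$t_l\le k\kappa t_{l-1}+\kappa\tilde t_l,\qquad\tilde t_l\le k\kappa\tilde t_{l+1}+\kappa t_l\qquad(l\le L-2).$$
The maximum over $l$ of $\max(t_l,\tilde t_l)/\vartheta^{L-1-l}$ must therefore occur at $l=L-1$. This gives $t_l\le\vartheta^{L-1-l}$.

Fix $s_0\ne H$, and put $S=|s_0|+H+1$. For $|s|\le S$ and small enough $t$, the second case of Lemma C.2 applies, and (15) gives $|s'-s|\le C_St$. Its computation also covers $s=0$.

Choose $N$, independently of $L$, so that $t_l$ is this small for all $l\le L-N$ and
$$C_S\sum_{l\le L-N}t_l<\min(1,|s_0-H|/2).$$
The partial sums of $g_l$ lie in $[0,H]$. Induction then keeps $|s_l|\le S$ through layer $L-N$ and gives
$$\Big|s_{L-N}-s_0+\sum_{l\le L-N}g_l\Big|<|s_0-H|/2.$$

By (7) and Lemma C.1, the sum tends to $H$. For large $L$, the number $s_{L-N}$ thus has the sign of $s_0-H$ and magnitude at least $|s_0-H|/3$. In the remaining layers, the map $s\mapsto s'$ preserves signs and does not decrease magnitudes, while the $g_l$ sum to $O(NH/L)$. The output therefore has the sign of $s_0-H$. Since $s_0$ was arbitrary, $\log R\to H$. ∎

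**Proof of Theorem 4.** By Lemmas C.1 and B.3, every limiting network has a mixed first layer with $t_1\ge t_\star$. In this scaling, $(\xi_+,\xi_-)$ is asymptotically Gaussian with identity covariance and mean $\nu\sqrt{n_y}\,e_y$.

The prediction is correct whenever both expressions in (13) have sign $y$. Each has the wrong sign with probability at most
$$\Phi\big(-t_\star\nu\sqrt{n_-/2}\big)\le\tfrac12\exp(-t_\star^2\nu^2n_-/4),$$
where $\Phi$ is the standard Gaussian distribution function. By Fatou's lemma, the probability of a nonpositive margin is upper semicontinuous in the network and the Gaussian mean. Compactness gives the result with $c=t_\star^2/4$. ∎

## Appendix D: Proof of Proposition 5

The statements being transferred use only stationarity, equation (7), equality of the first-layer columns within each class, and the fact that the rows of $W_1$ lie in the span of the data. The last property holds because $W_1$ starts at zero. We prove the others in the limit $K\to I$.

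**The signs are preserved.** Use the initial signs as types. In this appendix, put $V_1(j,i)=\epsilon_jy_i(W_1x_i)_j/\sqrt d$ and $\tilde K=(y_iy_jK_{ij})_{ij}$. While $V\ge0$, each margin $\gamma_i$ is a polynomial in $V$ with nonnegative coefficients, as in (3). With
$$B_l=\sum_i-w_i\ell'(\gamma_i)\nabla_{V_l}\gamma_i,$$
the flow is
$$\dot V_1=B_1\tilde K,\qquad\dot V_l=B_l\quad(l\ge2).\tag{16}$$
It exists for all time, since $\|\theta(t)-\theta(0)\|^2$ is at most $t$ times the initial loss.

If $V_l>0$ for $l\ge2$, the derivatives $\partial\gamma_i/\partial V_1(j,i)$ are positive. They vary with $i$ by a factor of at most $\kappa^{-L}$, whatever slopes are used. Thus $\dot V_1>0$ whenever the numbers $-\ell'(\gamma_i)$ are within a fixed factor of each other and $K$ is close enough to $I$. In particular, every solution enters $V>0$ immediately.

For $K=I$, all entries of $V$ increase. Every margin tends to infinity, since a bounded margin would make its first-layer column grow at least linearly. Choose a time $T$ at which all margins exceed two. By continuous dependence in (16), for $K$ near $I$ the signs persist on $[0,T]$ and all margins at $T$ exceed one.

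From then on, as long as $V$ increases, the loss $\mathcal L=\sum_iw_i\gamma_i^{-\alpha}$ is homogeneous. In the time variable $u=\log\|\theta\|$, the direction $\theta/\|\theta\|$ follows the gradient flow of $(\log\mathcal L)/(\alpha L)$ on the sphere. The normalized loss is therefore nonincreasing. This bounds the normalized margins away from zero, and bounds all ratios $\gamma_i/\gamma_j$, uniformly in time and in $K$ near $I$.

After shrinking the neighborhood of $I$, a continuation argument gives $\dot V_1>0$ forever. The margins again tend to infinity, so $u\to\infty$.

**The direction converges.** We use Łojasiewicz's theorem: a gradient trajectory of a real analytic function on an analytic Riemannian manifold converges to a critical point if it stays in a compact set [16]. It applies to the spherical flow above, with the margins given by their polynomial formulas.

Normalize the limit to $\|\theta\|^2=L$, and put $\lambda_i=w_i\gamma_i^{-\alpha-1}/\mathcal L$. Criticality and Euler's identity give
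$$\theta=\sum_i\lambda_i\nabla\gamma_i .\tag{17}$$

**The limit satisfies the spectral bound.** Take a neuron of type $\epsilon$ in layer $l$. Let $v(u)>0$ collect its unnormalized row of $V_l$ and column of $V_{l+1}$. Since $d\theta/du=(\|\theta\|^2/L)\sum_i\lambda_i\nabla\gamma_i$, we have
$$\frac{dv}{du}=N(u)v,\qquad N(u)=\begin{pmatrix}0&K_lS(u)^\top\\S(u)&0\end{pmatrix}.$$
Here $K_1=\tilde K$ and $K_l=I$ otherwise. The matrix $S(u)$ is the one in (5), summed over individual examples with $\delta_i^L=\lambda_i$, and evaluated at the normalization $\|\theta\|^2=L$.

For $K$ near $I$, the same bounded ratios as above give $N(u)\ge0$. This matrix converges to some $N_\infty$. For every $\eta\in(0,1)$, we therefore have $N(u)\ge(1-\eta)N_\infty$ eventually.

Let $\varrho$ be the spectral radius of $N_\infty$, with nonnegative left eigenvector $\phi$. Then $\phi\cdot v$ grows at least as fast as $e^{(1-\eta)\varrho u}$, while $\|v\|=O(e^u)$. Hence $\varrho\le1$. This holds for both types, because both are present initially.

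**Passing to $K=I$.** Take a limit of these directions as $K\to I$. Its margins are positive, and (17) persists. The bound $\varrho\le1$ becomes $\|S\|_{\rm op}\le1$.

Write $\gamma_i=b_{y_i}\cdot V_1e_i$, where $b_\pm$ depend only on the later layers. Equation (17) gives $V_1e_i=\lambda_ib_{y_i}$, so $\gamma_i=\lambda_i\|b_{y_i}\|^2$. Since $\lambda_i\propto w_i\gamma_i^{-\alpha-1}$, margins and columns are constant within each class.

The associated two-input network satisfies (4) and (5) with $\pi_a=\sum_{i:y_i=a}\lambda_i\gamma_i$. These are the shares of the weighted loss carried by the two classes, which gives (7). ∎
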